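# Minimum Volume Bandwidth Selection for Novelty Detection: An Oracle Inequality and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel plug-in estimator of a minimum volume set needs a bandwidth. A direct way to choose one is to calibrate every candidate region by leave-one-out and keep the smallest. We prove that this rule, which does not split the sample, has excess volume at most $1+o(1)$ times that of the best candidate in hindsight, plus $n^{-2/3}$ times a power of $\log n$. The dimension $d$ is fixed, the kernels form a finite-dimensional family of compactly supported Lipschitz functions, and the bandwidth ranges from about $n^{-1/(d+2)}$ to $1/\log n$. For nonnegative kernels, the density need only be continuous, vanish at infinity, and be Lipschitz with nonzero slope near the target contour.

For a smooth nonnegative radial kernel and a $C^2$ density whose Laplacian varies on the contour, the rule is asymptotically optimal if and only if $d\ge3$. For unimodal elliptical densities with bounded axis ratio, a search over bandwidth matrices attains $n^{-2/3}$, up to logarithms, in every dimension. For such searches with $d\ge2$, no estimator can improve the remainder $n^{-2/3}$ uniformly over the densities considered.

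*Subject classifications:* minimum volume sets; novelty detection; plug-in estimator; bandwidth selection; leave-one-out; oracle inequality.

## 1. Introduction

A novelty detector is trained on normal events and raises an alarm when a new event falls outside an acceptance region. Suppose that the region must have probability $\alpha$ and that only a density bound is known for abnormal events. The natural target is then the minimum volume (MV) set, which is a level set of the density of normal events.

Park, Huang, and Ding (2010) divide MV-set estimators into two schools. The first minimizes volume over a fixed class of sets (Polonik 1995, Scott and Nowak 2006). The second thresholds a kernel density estimator. They prove consistency for the plug-in estimator of Hyndman (1996), whose level is a sample quantile of the fitted density values. Their analysis leaves the bandwidth undetermined, and their Remark 1 takes the midpoint of a range of exponents. Nor does consistency quantify the type-I error, which lies between 0.17 and 0.20 in their Tables 5 and 6, against a target of 0.05.

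Later work has followed two routes. One is asymptotic expansion. Cadre et al. (2013) obtain exact rates for deterministic bandwidths. Samworth and Wand (2010), Doss and Weng (2018), and Qiao (2020) construct selectors by estimating the terms of a risk expansion. These selectors need pilot estimates of derivatives and enough smoothness for the expansion to hold.

The other route applies the principle of the first school to the regions of the second. Lei et al. (2013) propose choosing the bandwidth that gives the smallest region, and they protect coverage by sample splitting or a Bonferroni correction. Yang and Kuchibhotla (2021) study selection among split-sample regions, with slack of order $n^{-1/2}$. Hold-out theory offers faster remainders under a margin condition (Massart 2007), but its benchmark is trained on part of the sample and it does not cover leave-one-out. In the related classification problem, Hall and Kang (2005) caution against cross-validating the error rate.

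For density estimation, Stone (1984) proved that least squares cross-validation is asymptotically as good as the best bandwidth in hindsight. Our objective is to establish when the corresponding statement holds for MV-sets. We obtain an oracle inequality with leading constant one that needs no expansion of the bias. Its remainder is optimal up to logarithms, and it makes dimension two the boundary between success and failure. To our knowledge, neither the inequality nor this boundary was previously known.

Section 2 defines the rule and states the oracle inequality. Section 3 treats elliptical and smooth densities and gives the lower bound. Section 4 concludes. All proofs are in the appendix.

## 2. Bandwidth Selection by Volume Minimization

Let $X_1,\dots,X_n$ be independent with distribution $P$ and density $f$ on $\mathbb R^d$. Write $P_n$ for the empirical distribution and $\lambda$ for Lebesgue measure. Both $d$ and $\alpha\in(0,1)$ are fixed. The target is $A^*=\{f\ge y^*\}$, where $y^*>0$ and $P(A^*)=\alpha$. Its contour is $\Gamma=\{f=y^*\}$.

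We judge a region by its *excess volume*
$$\mathcal E(A)=\lambda(A)-\lambda(A^*)-\frac{P(A)-\alpha}{y^*}=\frac1{y^*}\int_{A\triangle A^*}|f-y^*|. \tag{1}$$
When $P(A)=\alpha$, this is the volume wasted by $A$. Otherwise, the difference in coverage is converted to volume at the rate that applies on $\Gamma$. Up to the factor $y^*$, (1) is the usual excess-mass loss.

### 2.1. Leave-One-Out Plug-In Estimation

Let $\mathcal K$ be a family of kernels. The candidates are
$$\Theta_n=\Big\{\theta=(K,h):\ K\in\mathcal K,\ \ (\log^2n/n)^{1/(d+2)}\le h\le1/\log n\Big\}.$$
With $K_h=h^{-d}K(\cdot/h)$, put
$$\hat f_\theta(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \kappa_\theta=\frac{K(0)}{nh^d},\qquad \hat A_{\theta,y}=\{\hat f_\theta\ge y\}.$$
Let $\hat y_\theta$ be the $\lceil(n+1)\alpha\rceil$th largest of the leave-one-out values $\hat f_\theta(X_i)-\kappa_\theta$, and let $\hat A_\theta=\hat A_{\theta,\hat y_\theta}$.

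Apart from rounding of the rank, this is Hyndman's estimator with its level lowered by $\kappa_\theta$. For a nonnegative kernel that peaks at zero, it is the outer sandwiching set of Lei et al. (2013). Without the correction, volume would tend to zero with $h$.

### 2.2. An Oracle Inequality

Let $\hat\theta$ be any measurable choice that minimizes $\lambda(\hat A_\theta)$ over $\Theta_n$ to within $1/n$. The selected region and the benchmark are
$$\hat A=\hat A_{\hat\theta},\qquad \mathcal E_*=\inf_{\theta\in\Theta_n}\mathcal E(\hat A_\theta).$$
The benchmark uses all $n$ observations and is chosen with knowledge of $f$.

**Assumption 1.** *The kernels in $\mathcal K$ integrate to one, vanish outside the unit ball, and have a common Lipschitz constant. For some $C$ and all $\delta\in(0,1)$, the family is covered by $C\delta^{-C}$ sup-norm balls of radius $\delta$.*

**Assumption 2.** *The density $f$ is continuous, tends to zero at infinity, and is Lipschitz near $\Gamma$. If some kernel in $\mathcal K$ takes negative values, $f$ is also $C^1$ near $\Gamma$.*

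**Assumption 3.** *There are $\rho,c_0>0$ such that every $z\in\Gamma$ has a unit vector $u$ with $f(x+tu)-f(x)\ge c_0t$ whenever $t\ge0$ and both points lie within $\rho$ of $z$.*

The conditions of Park et al. (2010) imply these for a single kernel, after its support is rescaled.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. For every $p>0$ there is $a>0$ such that, with*
$$\Delta_n=(\log n)^a\big(n^{-1/2}\mathcal E_*^{1/4}+n^{-2/3}\big),$$
*the following hold with probability at least $1-n^{-p}$ for all large $n$.*

*(i) $\mathcal E(\hat A)\le\mathcal E_*+\Delta_n$.*

*(ii) If $\theta\in\Theta_n$ and $y\in\mathbb R$ satisfy $P(\hat A_{\theta,y})\ge P(\hat A)$, then $\lambda(\hat A_{\theta,y})\ge\lambda(\hat A)-\Delta_n$.*

*(iii) $\big|P(\hat A)-\alpha+(P_n-P)(A^*)\big|\le\Delta_n$.*

*Moreover, $\sqrt n\,(P(\hat A)-\alpha)$ converges in distribution to $N(0,\alpha(1-\alpha))$.*

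By Young's inequality, part (i) gives
$$\mathcal E(\hat A)\le\Big(1+\frac1{\log n}\Big)\mathcal E_*+(\log n)^{a'}n^{-2/3}$$
for some $a'$. Part (ii) allows the competitor to choose its level as well, provided its type-I error is no larger. The last assertion says that the type-I error has the limit law of a fixed continuous score calibrated on $n$ fresh observations. This holds although one sample is used for fitting, calibration, and selection.

**Remark 1 (Computation).** For $K\ge0$ and $\hat y_\theta>0$, the volume $\lambda(\hat A_\theta)$ is the mean of $1\{\hat f_\theta(Y)\ge\hat y_\theta\}/\hat f_\theta(Y)$, where $Y$ has density $\hat f_\theta$. This variable is bounded by $1/\hat y_\theta$, so polynomially many draws give the required accuracy. The polynomial-size net in §A.2 suffices for the minimization. No derivative or surface integral is estimated.

## 3. Performance and Its Limits

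### 3.1. Elliptical Densities

Fix $\tau>1$. Let $K_0$ be a Lipschitz, radial, radially nonincreasing probability density supported in the ball of radius $1/\tau$. Let $\mathcal M_\tau$ consist of the symmetric matrices with determinant one and eigenvalues in $[1/\tau,\tau]$. The family
$$\mathcal K_\tau=\{K_0(M^{-1}\cdot):M\in\mathcal M_\tau\}$$
satisfies Assumption 1 and corresponds to a search over bandwidth matrices.

**Corollary 1.** *Let $\mathcal K=\mathcal K_\tau$. Suppose that $f(x)=\psi(\|M^{-1}(x-\mu)\|)$ satisfies Assumptions 2 and 3, where $\psi$ is nonincreasing and $M\in\mathcal M_\tau$. Then, for some $a$ and with probability tending to one,*
$$\mathcal E(\hat A)\le(\log n)^an^{-2/3}.$$
*If $d\ge2$, then for each $C$ there is $c>0$ such that, with probability tending to one, every candidate with $h\le Cn^{-1/(d+4)}$ has $\mathcal E(\hat A_\theta)\ge cn^{-4/(d+4)}$.*

This includes the normal model behind Hotelling's $T^2$ chart when the covariance has condition number at most $\tau^2$. Heavy smoothing distorts such a density but can preserve its contours, and volume minimization exploits this. For $d\ge3$, it is polynomially better than every candidate whose bandwidth is of the usual order for density estimation or smaller.

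### 3.2. Smooth Densities

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $\mathcal K$ consists of one nonnegative, radial, $C^1$ kernel. Suppose also that $f$ is $C^2$ near $\Gamma$ and that its Laplacian is not constant on $\Gamma$.*

*(i) If $d\ge3$, then $\mathcal E_*$ has exact order $n^{-4/(d+4)}$ in probability. For some $a$, with probability tending to one,*
$$1\le\mathcal E(\hat A)/\mathcal E_*\le1+(\log n)^an^{-(d-2)/(2d+8)}.$$

*(ii) If $d=2$, then $\liminf_n\Pr\{\mathcal E(\hat A)>M\mathcal E_*\}>0$ for every $M$.*

*(iii) If $d=1$, then $\mathcal E(\hat A)=n^{-2/3+o_P(1)}$, whereas $\mathcal E_*=O_P(n^{-4/5})$.*

*In particular, $\mathcal E(\hat A)/\mathcal E_*\to1$ in probability if and only if $d\ge3$.*

**Remark 2 (The Two Schools).** Displacing the contour by $\epsilon$ costs about $\epsilon^2$ in excess volume and produces sampling noise of size $\sqrt{\epsilon/n}$. These balance at $\epsilon=n^{-1/3}$, the cube-root scale of direct MV-set estimators (Kim and Pollard 1990, Berthet and Einmahl 2022). The best kernel contour is displaced by about $n^{-2/(d+4)}$, which is larger exactly when $d>2$.

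### 3.3. Optimality of the Remainder

For nonnegative kernels, parts (i)–(iii) of Theorem 1 hold uniformly over densities that share the constants listed in §A.1. In this uniform sense, the exponent $2/3$ cannot be improved by any method.

**Theorem 3.** *Let $d\ge2$ and $\mathcal K=\mathcal K_\tau$. There are $a,c>0$ and, for each large $n$, two densities satisfying Assumptions 2 and 3 with constants independent of $n$, such that:*

*(i) under both densities, $\mathcal E_*\le(\log n)^a/n$ with probability at least $1-1/n$;*

*(ii) every set estimator $A_n$ has $\Pr\{\mathcal E(A_n)\ge cn^{-2/3}\}\ge1/4$ under one of them.*

## 4. Conclusion

Once each observation's contribution to its own score is removed, volume can be used to tune the plug-in detector on its training sample. Under our assumptions, selection has no first-order effect on the type-I error. It also has no first-order effect on excess volume when the best attainable value exceeds $n^{-2/3}$ by a sufficient logarithmic factor.

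The results are asymptotic and concern a fixed dimension, compactly supported kernels, and a regular contour. Theorem 2 shows that selectors based on risk expansions retain a role in dimensions one and two.

## Appendix. Proofs

The main step is Lemma 2. It replaces the leave-one-out error by an ordinary counting error, for a set determined by the observations outside a thin band. Poissonization and finite-range dependence were used for plug-in level sets by Mason and Polonik (2009). The variance identity (A8) is a Poisson counterpart of the calculation of Rogers and Wagner (1978).

### A.1. Conventions and Geometry

The constants $c,C$ may change from line to line, as may $L$, which denotes a constant times a power of $\log n$. A statement holds *with high probability* (w.h.p.) if, for every $p$, its constants can be chosen so that it fails with probability at most $n^{-p}$ for large $n$. These bounds are uniform in the parameters, so polynomially many such statements hold together.

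For fixed parameters, we prove w.h.p. statements for a Poisson process of intensity $nP$, keeping the same $n$ in all formulas. Conditioning on exactly $n$ points multiplies failure probabilities by at most $e\sqrt n$. The statements therefore transfer to the original sample.

Write
$$f_\theta=K_h*f,\quad \bar A_{\theta,y}=\{f_\theta\ge y\},\quad \nu=nP_n-nP,\quad \sigma=(nh^d)^{-1/2},\quad r=\sigma/h.$$
On $\Theta_n$,
$$r\le1/\log n,\qquad n^{-1/2}\le\sigma\le n^{-1/(d+2)},\qquad |\kappa_\theta|\le C\sigma^2,\qquad n\sigma r=h^{-d-1}.$$
Also, $\|f_\theta-f\|_\infty\to0$ uniformly in $\theta$.

Decrease $\rho$ so that the local conditions of Assumption 2 hold within $\rho$ of $\Gamma$. Fix $0<\eta\le\min(y^*/8,c_0\rho/64)$ so that $U=\{|f-y^*|\le4\eta\}$ lies within $\rho/8$ of $\Gamma$. For nonnegative kernels, the constants in §§A.1–A.4 depend on $f$ only through bounds on $y^*$, $\sup f$, its modulus of continuity, its local Lipschitz constant, $\rho$, $c_0$, $\eta$, and the diameter of $\Gamma$.

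Call $g$ *regular* if $\|g-f\|_\infty\le\eta$ and
$$g(x+tu)-g(x)\ge c_0t/2-3n^{-2}$$
on the segments of Assumption 3 that lie within $\rho/2$ of $z$. Let $g$ be regular, $|y-y^*|\le2\eta$, and $n^{-2}\le t\le\eta$. Covering $\Gamma$ by finitely many balls and integrating along $u$ gives
$$\lambda\{|g-y|\le t\}\le Ct,\qquad \lambda\big(Q\cap\{|g-y|\le t\}\big)\le Cth^{d-1} \tag{A1}$$
for every cube $Q$ of side $h$.

Both $f$ and $f_\theta$ are regular without the term $3n^{-2}$. For $f_\theta$, this follows by averaging if $K\ge0$, and from uniform convergence of gradients otherwise. Hence (A1) holds for them at all small $t$. They are also Lipschitz near $\Gamma$ and cross every level in $[y^*-2\eta,y^*+2\eta]$ along each segment of a fixed cylinder. For subintervals $[y,y+t]$ of that range,
$$P\{y\le g\le y+t\}\ge ct\qquad(g=f\text{ or }f_\theta). \tag{A2}$$

Finally, (1) and (A1) give $\lambda(A\triangle A^*)\le Ct+y^*\mathcal E(A)/t$. Whenever $\mathcal E(A)$ is bounded, we obtain the standard margin inequality
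$$\lambda(A\triangle A^*)\le C\sqrt{\mathcal E(A)}. \tag{A3}$$

### A.2. Preliminary Bounds

For a deterministic set $S$, put $G^S(x)=n^{-1}\int_SK_h(x-z)\,\nu(dz)$.

**Lemma 1.** *Suppose that $m\ge\log n$ bounds $nP(S\cap V)$ for all balls $V$ of radius $h$. With $v=C\sigma^2\sqrt{m\log n}$, w.h.p.*
$$|G^S(x)|\le v,\qquad |G^S(x)-G^S(x')|\le v\|x-x'\|/h+n^{-2}\qquad\text{for all }x,x'.$$

*Proof.* Only increments with $\|x-x'\|\le h$ need separate treatment. Tile $\mathbb R^d$ by cubes of side $h$. At most $Cn$ cubes have a $2h$-neighborhood of probability at least $1/n$. Near these cubes, apply Bernstein's inequality to all points and pairs of a lattice of mesh $n^{-C}$. The summands are bounded by $C\sigma^2$ and $C\sigma^2\|x-x'\|/h$, respectively. The Lipschitz property of $K$ extends the bounds off the lattice.

The neighborhood of any other cube has mean count $\mu_Q<1$. It contains $k=\lceil\log n\rceil$ or more points with probability at most $\mu_Q/k!$. Since $\sum\mu_Q\le Cn$, w.h.p. none does, and both bounds follow term by term. ∎

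Assumption 1 provides a net in $\Theta_n$ of size $n^{O(1)}$ such that each $\theta$ has a net point $\theta'$ with $\|K_h-K'_{h'}\|_\infty\le n^{-2}$ and $h'/h\in[1/2,2]$. *Grid levels* are multiples of $n^{-2}$.

Define $\bar y_\theta$ by $P(\bar A_{\theta,\bar y_\theta})=\alpha$, and let $b_\theta=\sup_U|f_\theta-f|$. Then $|\bar y_\theta-y^*|\le b_\theta\le Ch$. W.h.p., for all $\theta$, the function $\hat f_\theta$ is regular and
$$\|\hat f_\theta-f_\theta\|_\infty+|\hat y_\theta-\bar y_\theta|\le C\sigma\sqrt{\log n}. \tag{A4}$$
Regularity and the first bound follow from Lemma 1 with $m=C\sigma^{-2}$, because $r\sqrt{\log n}\to0$. For the second bound, compare $\hat y_\theta$ with the corresponding order statistic of the $f_\theta(X_i)$. By (A2) and Bernstein's inequality, that statistic is within $C\sqrt{\log n/n}$ of $\bar y_\theta$.

Define
$$W(\theta,y)=\#\{i:\hat f_\theta(X_i)-\kappa_\theta\ge y\}-nP(\hat A_{\theta,y}),\qquad Z_\theta=P(\hat A_\theta)-\alpha+\nu(A^*)/n.$$
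By (1), $\lambda(\hat A_\theta)$ differs by a quantity independent of $\theta$ from
$$J(\theta)=\mathcal E(\hat A_\theta)+Z_\theta/y^*. \tag{A5}$$

Take grid levels $y_-<\hat y_\theta-n^{-2}$ and $y_+>\hat y_\theta+n^{-2}$ within $3n^{-2}$ of $\hat y_\theta$. The leave-one-out count for $\theta'$ is at least $n\alpha$ at $y_-$ and at most $n\alpha+1$ at $y_+$. By (A1), w.h.p. for all $\theta$,
$$W(\theta',y_+)-\nu(A^*)-2\le-nZ_\theta\le W(\theta',y_-)-\nu(A^*)+2. \tag{A6}$$

When $d=1$, the set $\Gamma$ is finite. Near each of its points, a level set of a regular function at a level within $2\eta$ of $y^*$ agrees with a half-line outside an interval of length $Cn^{-2}$. Bernstein's inequality on a grid gives $|\nu(I)|\le L(\sqrt{nP(I)}+1)$ w.h.p. for all intervals $I$. Hence, for all such level sets $A,A'$,
$$|\nu(A)-\nu(A')|\le L\big(\sqrt{n\lambda(A\triangle A')}+1\big)\qquad(d=1). \tag{A7}$$

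### A.3. Decoupling

**Lemma 2.** *Fix $\theta$, a level with $|y-y^*|\le\eta$, and a deterministic set $B$ such that*
$$\{|f_\theta-y|\le\sigma\log n\}\subset B\subset\{|f_\theta-y|\le\sigma\log^3n\}.$$
*Let $\tilde f=f_\theta+G^{B^c}$ and $\tilde A_y=\{\tilde f\ge y\}$, which depend only on the observations outside $B$. W.h.p., $\tilde A_y\triangle\bar A_{\theta,y}\subset B$ and*
$$|W(\theta,y)-\nu(\tilde A_y)|\le Lr^{1/(2d+4)}\sqrt{n\sigma}.$$

*Proof.* We drop $\theta$ from $\hat f$, $\hat A$, and $\kappa$. Let $\mathcal G$ be the event of Lemma 1 for $S=\mathbb R^d$, $B^c$, and $B$. For $S=B$, (A1) allows $m=Lnh^{d-1}\sigma$, which gives $v\le w:=L\sigma\sqrt r$.

On $\mathcal G$, both $\hat f$ and $\tilde f$ are regular. Their difference $G^B$ is bounded by $w$ and has increments at most $w\|x-x'\|/h+n^{-2}$. Outside $B$, the sets $\hat A_y$, $\hat A_{y+\kappa}$, $\tilde A_y$, and $\bar A_{\theta,y}$ coincide. Note also that $|\kappa|\le w$.

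If $d=1$, then $W=\nu(\hat A_{y+\kappa})+O(n\sigma^2)$ by (A1), and $n\sigma^2=\sqrt r\sqrt{n\sigma}$. By (A7), replacing $\hat A_{y+\kappa}$ with $\tilde A_y$ costs $L\sqrt{nw}\le Lr^{1/4}\sqrt{n\sigma}$. This proves the claim for $d=1$.

Now let $d\ge2$, and condition on the observations outside $B$. By Markov's inequality, we may assume that $\mathcal G$ fails with conditional probability at most an arbitrarily high power of $1/n$. The points in $B$ form a Poisson process $\Pi$. Put
$$g(x,\Pi)=1_B(x)\big(1\{\hat f(x)\ge y\}-1\{\tilde f(x)\ge y\}\big).$$
For each lattice cube $Q$ of side $h$ that meets $B$, put
$$e_Q=\sum_{X\in\Pi\cap Q}g(X,\Pi-\delta_X)-n\int_Qg(x,\Pi)\,P(dx).$$
On $\mathcal G$, we have $W-\nu(\tilde A_y)=\sum_Qe_Q$.

*Step 1: variance.* The Mecke formula (Last and Penrose 2017, Chapter 4) states that, for bounded $F$,
$$E\sum_{X\in\Pi}F(X,\Pi-\delta_X)=n\int_BEF(x,\Pi)\,P(dx).$$
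It gives $Ee_Q=0$. Expanding the square and applying the formula twice gives
$$Ee_Q^2=nE\int_Qg^2\,dP+n^2E\int_Q\int_QD_zg(x)\,D_xg(z)\,P(dx)P(dz), \tag{A8}$$
where $D_zg(x)=g(x,\Pi+\delta_z)-g(x,\Pi)$.

On $\mathcal G$, $g(x,\Pi)\ne0$ implies $|\tilde f(x)-y|\le w$. The second integrand vanishes unless both $x$ and $z$ lie in $\{|\hat f-y|\le C\sigma^2\}$. The two parts of (A1) therefore give
$$\sum_QEe_Q^2\le Cnw+Cn^2\sigma^4h^{d-1}+1\le L\sqrt r\,n\sigma,$$
where the term $1$ accounts for $\mathcal G^c$.

*Step 2: size of one term.* Let $N=nh^{d-1}\sigma\sqrt r=r^{-1/2}h^{-2}$ and $k=\lceil N^{1/(d+2)}\rceil$. Divide $Q$ into $k^d$ equal subcubes, and let $R$ range over their intersections with $B$. By (A1), on $\mathcal G$,
$$e_Q=\sum_R\big\{\nu(R\cap\hat A_{y+\kappa})-\nu(R\cap\tilde A_y)\big\}+O(1/h).$$
On $R$, the oscillation of $G^B$ is at most $Cw/k$. So there are grid levels $y_1\le y_2$, within $Cw$ of $y$ and within $Cw/k$ of each other, for which
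$$R\cap\tilde A_{y_2}\subset R\cap\hat A_{y+\kappa}\subset R\cap\tilde A_{y_1},$$
and the gap between the outer sets lies in $\{|\hat f-y-\kappa|\le Cw/k\}$. By (A1), these gaps have total $nP$-measure at most $LN/k$ within $Q$.

Put $\mu_R=nP(R\cap\{|\tilde f-y|\le Cw\})$, so that $\sum_R\mu_R\le LN$. The function $\tilde f$ is fixed by the conditioning. Bernstein's inequality thus gives, w.h.p. for all $R$ and all grid levels $y'$ within $Cw$ of $y$,
$$|\nu(R\cap\tilde A_{y'})-\nu(R\cap\tilde A_y)|\le L(\sqrt{\mu_R}+1).$$
Summing over $R$ and using Cauchy–Schwarz,
$$|e_Q|\le L\big(\sqrt{k^dN}+k^d+N/k+1/h\big)\le b:=LN^{(d+1)/(d+2)}.$$
Since $\sqrt{n\sigma}=r^{-1/2}h^{-(d+1)/2}$ and $d\ge2$, we have $b\le Lr^{1/(2d+4)}\sqrt{n\sigma}$.

*Step 3: summation.* The variable $e_Q1\{|e_Q|\le b\}$ depends only on the points within distance $h$ of $Q$. These variables therefore split into $3^d$ independent families. Their means are bounded in absolute value by $(Ee_Q^2)^{1/2}\Pr(|e_Q|>b)^{1/2}$ and have a negligible sum. Bernstein's inequality in each family gives, w.h.p.,
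$$\Big|\sum_Qe_Q\Big|\le L\big(r^{1/4}\sqrt{n\sigma}+b\big),$$
which proves the lemma. ∎

### A.4. Proof of Theorem 1

Put $s(\theta,y)=\sigma+\lambda(\bar A_{\theta,y}\triangle A^*)$. We first compare this deterministic quantity with the realized error.

**Lemma 3.** *W.h.p., for all $\theta$ and $|y-y^*|\le\eta$,*
$$\lambda(\hat A_{\theta,y}\triangle A^*)\ge s(\theta,y)-L\sigma.$$
*If $d\ge2$ and $h\le\log^{-2}n$, then also $\lambda(\hat A_{\theta,y}\triangle A^*)\ge c\,s(\theta,y)$.*

*Proof.* By (A4), $\hat A_{\theta,y}$ and $\bar A_{\theta,y}$ agree outside $S=\{|f_\theta-y|\le C\sigma\sqrt{\log n}\}$. With (A1), this gives the first claim.

For the second, it suffices to treat net points and grid levels, since rounding changes the measures by $O(n^{-2})$. For $x\in S$, the variance of $\hat f_\theta(x)$ has exact order $\sigma^2$, and the Berry–Esseen error is $O(\sigma)$. Hence $x\in\hat A_{\theta,y}\triangle A^*$ with probability at least $c$ if either $x\in\bar A_{\theta,y}\triangle A^*$ or $|f_\theta(x)-y|\le\sigma$. By (A2), the variables
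$$Y_Q=\lambda\big(Q\cap S\cap(\hat A_{\theta,y}\triangle A^*)\big)$$
have total mean at least $c\{\sigma+\lambda(S\cap(\bar A_{\theta,y}\triangle A^*))\}$. By (A1), each lies in $[0,C\sigma h^{d-1}\sqrt{\log n}]$.

Among the $3^d$ independent families, take the one with the largest total mean. By Chernoff's bound, its sum falls below half its mean with probability at most
$$\exp\{-c/(h^{d-1}\sqrt{\log n})\}\le\exp(-c\log^{3/2}n).$$
Adding the part outside $S$ proves the claim. ∎

Apply Lemma 2 at every net point and grid level, with $B=\{|f_\theta-y|\le\sigma\log n\}$. Given the observations outside $B$, the quantity $\nu(\tilde A_y)-\nu(\bar A_{\theta,y})$ is a difference of centered Poisson counts with total variance at most $Ln\sigma$. Apply Bernstein's inequality to it and to $\nu(\bar A_{\theta,y})-\nu(A^*)$. This gives, w.h.p.,
$$|W(\theta,y)-\nu(A^*)|\le L\sqrt{n\,s(\theta,y)}.$$

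If $\sigma>n^{-1/3}$, then $d\ge2$ and $h<n^{-1/(3d)}$. In every case, Lemma 3 therefore gives
$$s(\theta,y)\le L\{\lambda(\hat A_{\theta,y}\triangle A^*)+n^{-1/3}\}.$$
Combining this with (A3) and (A6), w.h.p. for all $\theta\in\Theta_n$,
$$|Z_\theta|/y^*\le\omega\big(\mathcal E(\hat A_\theta)\big),\qquad \omega(e)=L\big(n^{-1/2}e^{1/4}+n^{-2/3}\big). \tag{A9}$$
In particular, $|P(\hat A_\theta)-\alpha|\le Ln^{-1/2}$.

Write $e_\theta=\mathcal E(\hat A_\theta)$ and $\hat e=e_{\hat\theta}$. By (A5) and the definition of $\hat\theta$,
$$\hat e-\omega(\hat e)\le\mathcal E_*+\omega(\mathcal E_*)+1/n.$$
Since $\omega(e)\le e/2+Ln^{-2/3}$, we get $\hat e\le3\mathcal E_*+Ln^{-2/3}$ and hence $\omega(\hat e)\le L\omega(\mathcal E_*)$. This proves (i) and (iii).

For (ii), let $A'=\hat A_{\theta,y}$ have probability at least $P(\hat A)$. If $A'\supset\hat A_\theta$, the claim follows from the definition of $\hat\theta$. Otherwise $A'\subset\hat A_\theta$. Since $f\ge y^*/2$ on $\hat A_\theta$,
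$$\lambda(\hat A_\theta)-\lambda(A')\le2(Z_\theta-Z_{\hat\theta})/y^*.$$
With (A5) and (A9), this gives
$$\lambda(A')-\lambda(\hat A)\ge e_\theta-\omega(e_\theta)-\hat e-\omega(\hat e).$$
If $e_\theta\ge2\mathcal E_*+Ln^{-2/3}$, then $e_\theta-\omega(e_\theta)\ge\mathcal E_*$. If not, then $\omega(e_\theta)\le L\omega(\mathcal E_*)$. In both cases the right side is at least $-L\omega(\mathcal E_*)$, proving (ii).

For the limit law and the later results, we need upper bounds for individual candidates.

**Lemma 4.** *Let $\theta=\theta_n$ be deterministic.*

*(a) If $h\le n^{-c}$ for some $c>0$, then $\mathcal E(\hat A_\theta)=O_P((\sigma+b_\theta)^2)$.*

*(b) If $\bar A_{\theta,t+\sigma}\subset A^*\subset\bar A_{\theta,t-\sigma}$ for some $t$, then $\mathcal E(\hat A_\theta)\le L\sigma^2$ w.h.p.*

*Proof.* (a) Put $\epsilon=\sigma+b_\theta$. On $U$, we have $E|\hat f_\theta-f|^4\le C\epsilon^4$. Markov's inequality and (A1) give, for $j=0,1$ and $|y-y^*|\le\eta$,
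$$E\int_{U\cap(\hat A_{\theta,y}\triangle\{f\ge y\})}|f-y|^j\le\int_U|f-y|^j\min\Big\{1,\frac{C\epsilon^4}{|f-y|^4}\Big\}\le C\epsilon^{j+1}.$$
Outside $U$, the two sets agree w.h.p.

Take $y=y^*\pm R\epsilon$. By the case $j=0$ and (A2), with probability $1-O(1/R)-o(1)$ the probabilities of the two estimated sets lie on opposite sides of $\alpha$, at distance at least $cR\epsilon$. Since $Ln^{-1/2}=o(\epsilon)$, these sets sandwich $\hat A_\theta$. Its excess volume is then at most the sum of theirs, which is $O_P(\epsilon^2)$ by the displayed bounds.

(b) Here $|\bar y_\theta-t|\le\sigma$. By (A4), $\hat A_\theta\triangle A^*$ lies in $\{|f_\theta-t|\le L\sigma\}$, which has measure at most $L\sigma$. Each point of this set lies on a segment of length $L\sigma$, in a direction $u$, that has one end in $A^*$ and the other outside it. Thus $|f-y^*|\le L\sigma$ there. ∎

Lemma 4(a) with $h=n^{-1/(d+4)}$ gives $\mathcal E_*=O_P(n^{-2/(d+4)})$, so $\Delta_n=o_P(n^{-1/2})$. The limit law follows from (iii) and the central limit theorem. This completes the proof of Theorem 1. ∎

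### A.5. Proof of Corollary 1

Take $K=K_0(M^{-1}\cdot)$ and $h=1/\log n$. A convolution of radially nonincreasing functions is radially nonincreasing. Hence $f_\theta$ is a nonincreasing function of $\|M^{-1}(x-\mu)\|$, and $\bar A_{\theta,\bar y_\theta}=A^*$. Lemma 4(b) gives $\mathcal E_*\le L/n$, and Theorem 1 gives the first claim. The second follows from Lemma 3 and (A3), which give $\mathcal E(\hat A_\theta)\ge c\sigma^2$. ∎

### A.6. Proof of Theorem 2

We index candidates by $h$ and write $\nabla^2f$ for the Laplacian. Near $\Gamma$, uniformly,
$$f_h=f+\tfrac12\mu_2h^2\nabla^2f+o(h^2),\qquad \mu_2=\int v_1^2K(v)\,dv>0.$$
Decrease $\eta$ so that $U$ lies in a tubular neighborhood of $\Gamma$. Along the normal at $z\in\Gamma$, the boundary of $\bar A_{h,y}$ is displaced by a distance of exact order $|f_h(z)-y|$. The functions $1$ and $\nabla^2f$ are linearly independent on $\Gamma$. Integration over $\Gamma$, or summation if $d=1$, therefore gives
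$$\lambda(\bar A_{h,y}\triangle A^*)\asymp h^2+|y-y^*|. \tag{A10}$$
For $d\ge2$, use the second part of Lemma 3 if $h\le\log^{-2}n$ and the first part otherwise. W.h.p., for all $h$,
$$C\sqrt{\mathcal E(\hat A_h)}\ge\lambda(\hat A_h\triangle A^*)\ge c\big(\sigma+h^2+|\hat y_h-y^*|\big). \tag{A11}$$

**The case $d\ge3$.** By (A11), $\mathcal E_*\ge cn^{-4/(d+4)}$. Lemma 4(a) gives the matching upper bound. Divide Theorem 1(i) by $\mathcal E_*$.

**The case $d=1$.** Lemma 4(a) gives $\mathcal E_*=O_P(n^{-4/5})$. By Theorem 1, $\mathcal E(\hat A)\le Ln^{-2/3}$ with probability tending to one.

For the lower bound, $\kappa_h\ge0$ implies $P_n(\hat A_h)\ge\alpha$, so $nZ_h\ge\nu(A^*)-\nu(\hat A_h)$. By (A7) and (A3), w.h.p. for all $h$,
$$J(h)\ge-L\big(n^{-1/2}\mathcal E(\hat A_h)^{1/4}+1/n\big). \tag{A12}$$

Fix $\gamma_0\in(1/6,1/5)$ and consider $h=n^{-\gamma}$ with $1/6<\gamma<\gamma_0$. Write $\bar A_h=\bar A_{h,\bar y_h}$. By (A4), (A6), (A7), and the expression for $W$ in the case $d=1$ of Lemma 2,
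$$-nZ_h=\nu(\bar A_h)-\nu(A^*)+O(L\sqrt{n\sigma})\quad\text{w.h.p.}$$
By (A10), the main term has standard deviation of order $h\sqrt n$. The error is of smaller order because $\gamma<1/5$. Also, $\mathcal E(\hat A_h)=O_P(h^4)=o_P(h/\sqrt n)$ because $\gamma>1/6$.

For any $k$ distinct exponents, the standardized main terms are jointly asymptotically normal by Lindeberg's theorem. They are asymptotically independent, since each correlation is at most a constant times the ratio of the smaller bandwidth to the larger. The probability that at least one exceeds $1$ tends to $1-\Phi(1)^k$, where $\Phi$ is the standard normal distribution function.

As $k$ is arbitrary, $\inf_hJ(h)\le-n^{-1/2-\gamma_0}$ with probability tending to one. Then (A12) gives $\mathcal E(\hat A)\ge n^{-4\gamma_0}/L$. Let $\gamma_0\downarrow1/6$.

**The case $d=2$.** Put $\epsilon=n^{-1/3}$, so that $\sqrt{n\epsilon}/n=\epsilon^2$. Let
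$$B=\{|f-y^*|\le\epsilon\log^2n\}.$$
This one band satisfies the condition of Lemma 2 whenever $h=tn^{-1/6}$, $t$ lies in a fixed compact subset of $(0,\infty)$, and $|y-y^*|\le\epsilon\log n$. Denote the decoupled functions and sets by $\tilde f_h$ and $\tilde A_{h,y}$. Let $\mathcal F$ be generated by the observations outside $B$. Here $r\asymp n^{-1/6}$, so the error in Lemma 2 is $o(\sqrt{n\epsilon})$.

*Step 1: one bandwidth.* Fix $t$ and include $h=tn^{-1/6}$ in the net. Let $\tilde A_h$ be the set $\tilde A_{h,y}$ at the largest grid level for which its probability is at least $\alpha$. It is $\mathcal F$-measurable.

W.h.p., $\|\hat f_h-\tilde f_h\|_\infty\le L\epsilon n^{-1/12}$ and $|P(\hat A_h)-\alpha|\le Ln^{-1/2}$. By (A1) and nesting, the sets $\hat A_h$, $\tilde A_h$, and $\tilde A_{h,y_\pm}$ therefore differ by measure at most $L\epsilon n^{-1/12}$. They differ only within $B$. Lemma 2, (A6), and Bernstein's inequality given $\mathcal F$ yield, w.h.p.,
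$$\mathcal E(\hat A_h)=\mathcal E(\tilde A_h)+o(\epsilon^2),\qquad -nZ_h=\nu(\tilde A_h)-\nu(A^*)+o(\sqrt{n\epsilon}). \tag{A13}$$

By Lemma 4(a), there is $C_1$ such that $\mathcal E(\tilde A_{n^{-1/6}})\le C_1\epsilon^2$ with probability at least $0.9$. Suppose that this happens and that $\mathcal E(\hat A)\le M\mathcal E_*$. Then (A11) places the selected bandwidth and level, together with their neighbors in (A6), in
$$\mathcal R=\{(tn^{-1/6},y):1/R\le t\le R,\ |y-y^*|\le R\epsilon\},$$
where $R$ depends on $M$ and $C_1$. We show that, with probability bounded away from zero, a larger bandwidth beats every such choice.

*Step 2: the sets indexed by $\mathcal R$.* For $x\in B$, put $g_x(t)=(\tilde f_{tn^{-1/6}}(x)-f(x))/\epsilon$. Applying $h\partial_h$ replaces $K$ by $-(2K+v\cdot\nabla K)$, which is bounded, even, and has integral zero. Taylor's theorem and the fourth-moment formula for independent sums thus give
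$$E|g_x(t)|^4+E|g_x'(t)|^4\le C\qquad(1/R\le t\le R).$$
Let $\xi(x)=R+|g_x(1)|+\sqrt R\,\|g_x'\|_{L^2[1/R,R]}$. This variable is $\mathcal F$-measurable, and
$$E\xi(x)^4\le C,\qquad |g_x(t)|\le\xi(x),\qquad |g_x(t)-g_x(t')|\le\xi(x)|t-t'|^{1/2}.$$

W.h.p., every $\tilde A_{h,y}\triangle A^*$ with $(h,y)\in\mathcal R$ lies in
$$V=\{x\in B:|f(x)-y^*|\le2\epsilon\xi(x)\}.$$
Since $E[\xi1\{\xi\ge v\}]\le C\min(1,v^{-3})$, (A1) gives $E\int_V\xi\le C\epsilon$. Choose $C_2$ so that $\int_V\xi\le C_2\epsilon$ with probability at least $0.9$. On this event $P(V)\asymp\epsilon$, the lower bound coming from (A2).

Changing $(t,(y-y^*)/\epsilon)$ by at most $\delta^4$ changes membership in $\tilde A_{h,y}$ only on
$$\{|\tilde f_h-y|\le2\delta\epsilon\}\cup\{x\in V:\xi(x)>1/\delta\}.$$
This set has measure at most $C\delta\epsilon$ when $\delta\epsilon\ge n^{-2}$. Consequently, the functions $1_{\tilde A_{h,y}}-1_{A^*}$, indexed by net points and grid levels in $\mathcal R$, have $L^2(P(\cdot\mid V))$ bracketing numbers at most $C\delta^{-C}$. For smaller $\delta$, this bound follows from the polynomial size of the net.

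For a class bounded by one with such bracketing numbers, the expected supremum of the centered sum over $k$ independent observations is at most $C\sqrt k$ (van der Vaart and Wellner 1996, Theorem 2.14.2). If the points in $V$ form a Poisson process of intensity $nP$, conditioning on their number gives
$$E\Big[\max_{\text{net}\,\cap\,\mathcal R}|\nu(\tilde A_{h,y})-\nu(A^*)|\ \Big|\ \mathcal F\Big]\le C\sqrt{n\epsilon}. \tag{A14}$$

*Step 3: a competing bandwidth.* Let $h_1=Tn^{-1/6}$ and $D=(\tilde A_{h_1}\triangle A^*)\setminus V$. By (A11) and Step 1, $\lambda(\tilde A_{h_1}\triangle A^*)\ge cT^2\epsilon$ w.h.p. Fix $T$ so large that this forces $\lambda(D)\ge\epsilon$. Then choose $C_3$ so that $\mathcal E(\tilde A_{h_1})\le C_3\epsilon^2$ with probability at least $0.9$. On that event $\lambda(D)\le C\epsilon$ as well.

The $\mathcal F$-measurable conditions imposed so far, together with $D\subset B$ and $|\nu(B)|\le10\sqrt{nP(B)}$, hold with probability at least $1/2$. Condition on such a realization of $\mathcal F$.

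The number of observations in $V\cup D$ is binomial with success probability $q=P(V\cup D)/P(B)=O(\log^{-2}n)$. Its mean is within $10\sqrt q\sqrt{nP(V\cup D)}$ of $nP(V\cup D)$. Hence the sample restricted to $V\cup D$ is within $o(1)$ in total variation of a Poisson process of intensity $nP$.

For that process, (A14) gives a constant $C_4$ such that two bounds hold with probability at least $1/2$. The maximum in (A14) is at most $C_4\sqrt{n\epsilon}$, and so is the absolute contribution of $V$ to $\nu(\tilde A_{h_1})-\nu(A^*)$. The contribution of $D$ is independent of these and asymptotically normal, with variance at least $cn\epsilon$. For any fixed $H$, it exceeds $H\sqrt{n\epsilon}$ with probability bounded away from zero.

On these events, Lemma 2 and (A6) give $J(h)\ge-(C_4+1)\epsilon^2/y^*$ for every choice described in Step 1. On the other hand, (A13) gives
$$J(h_1)\le(C_3+1)\epsilon^2-(H-C_4-1)\epsilon^2/y^*.$$
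For large $H$, no such choice minimizes $J$ to within $1/n$. Thus $\mathcal E(\hat A)>M\mathcal E_*$ with probability bounded away from zero. ∎

### A.7. Proof of Theorem 3

The first density is the standard normal density $\phi$, whose contour $\Gamma$ is a sphere. By §A.5, it satisfies (i). We obtain the second by changing $\phi$ in a thin shell, so that its MV-set becomes a level set of an anisotropically smoothed $\phi$.

Let $h=1/\log n$, $\delta=c_1n^{-1/3}$, and $M_t=\operatorname{diag}(e^t,e^{-t},1,\dots,1)$. Put
$$g_t(x)=\int K_0(v)\,\phi(x-hM_tv)\,dv.$$
With $\mu_2=\int v_1^2K_0$, Taylor's theorem gives
$$\partial_tg_t=\mu_2h^2\big(e^{2t}\partial_{11}\phi-e^{-2t}\partial_{22}\phi\big)+O(h^3).$$
Take $t=\delta/(\mu_2h^2)$. This tends to zero, so $M_t\in\mathcal M_\tau$ for large $n$.

Both $g_0$ and $g_t$ tend to $\phi$ in $C^1$, and $g_0$ is radial. Near $\Gamma$, we can therefore write $\phi=\psi\circ g_0$ with $\psi'\to1$. The function $q=\psi\circ g_t-\phi$ satisfies, uniformly near $\Gamma$,
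$$q=\delta\{(x_1^2-x_2^2)\phi+o(1)\},\qquad \nabla q=o(1). \tag{A15}$$

Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals one within $H\delta$ of $\Gamma$, vanishes beyond $2H\delta$, and has gradient at most $2/(H\delta)$. Set
$$F=\phi+\chi q,\qquad f_1=F\Big/\int F.$$
Since $|\nabla(\chi q)|\le C/H+o(1)$, a large constant $H$ makes $F$ decrease along rays near $\Gamma$ with slope bounded away from zero. Thus $f_1$ satisfies Assumptions 2 and 3 with constants independent of $n$. Moreover,
$$\|f_1-\phi\|_1\le C\delta^2,\qquad \int(f_1-\phi)^2/\phi\le C\delta^3. \tag{A16}$$

The MV-set of $f_1$ is $A_1^*=\{F\ge y_1\}$. By (A2), (A15), and (A16), for large $n$ we have $|y_1-y^*|\le C'\delta$, and the boundary of $A_1^*$ lies within $C'\delta$ of $\Gamma$. The constant $C'$ does not depend on $H$, so we may take $H>2C'$. Then $F=\psi\circ g_t$ around this boundary, and
$$A_1^*=\{g_t\ge\psi^{-1}(y_1)\}.$$
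For $K=K_0(M_t^{-1}\cdot)$, (A16) gives $\|K_h*f_1-g_t\|_\infty\le L\delta^2\le\sigma$. Lemma 4(b) now proves (i) for $f_1$.

Integration along rays and (A15) give
$$\lambda(A_1^*\triangle A^*)\ge c\int_\Gamma|F-y_1|\ge c\delta,$$
because $x_1^2-x_2^2$ is not constant on $\Gamma$. By (A3), every set has excess volume at least $c\delta^2$ under one of the two densities. For small $c_1$, (A16) makes the total variation distance between the two $n$-sample laws at most $1/2$. Le Cam's two-point argument gives (ii). ∎
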